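# Beyond diamonds — the number of linking constraints in two-block relaxations of binary quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The block relaxation of Bettiol, Bomze, Létocart, Rinaldi and Traversi convexifies each block of a binary quadratic problem and equates first and second moments on the overlaps. We ask how many valid linear constraints, arbitrary but independent of the objective, must be added to its master to recover the Boolean Quadric Polytope bound up to a relative error $\varepsilon$. The error is measured against the difference between the average and the optimal objective value. We treat two blocks that share $r$ variables, the smaller block having $p$ further variables. For large $r$ and $\varepsilon$ below an absolute constant, at least $2^{\Omega(q)}$ constraints are needed, where $q=\min\{r,\sqrt{rp/\varepsilon}\}$. We prove a matching upper bound $2^{O(q)}$ for every fixed $p$, and for every $p$ outside the window $\varepsilon r/\log^3r<p<\varepsilon r$. Inside the window the exponents differ by a factor $O(\log r)$ at most. In particular, with a single unspecified matrix entry, exactness costs $2^{\Theta(r)}$ constraints and a fixed small error costs $2^{\Theta(\sqrt r)}$. In the latter case, matching all moments up to a sufficient degree costs $2^{\Theta(\sqrt r\log r)}$ constraints and is therefore not optimal.

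**Keywords** Binary Quadratic Programs · Dantzig-Wolfe Reformulation · Boolean Quadric Polytope · Sparse Problem · Lower Bounds

**Mathematics Subject Classification (2010)** 90C09 · 90C20 · 49M27 · 68Q17

## 1 Introduction and literature review

Consider the problem

$$\min\{x^\top Qx:\ x^\top A_ix\le b_i\ \ \forall i\in\mathcal I,\ \ x\in\{0,1\}^n\}.$$

Bettiol et al. [2] bound it from below by letting $xx^\top$ range over the Boolean Quadric Polytope (BQP) [18]. For data supported on overlapping blocks, they also propose a Dantzig-Wolfe master with one convex combination per block. Its linking constraints make the blocks agree on their common matrix entries.

They show that the two bounds coincide when the sparsity graph is chordal and all overlaps have size at most two. They conjecture that chordality alone suffices, and single out two blocks with one missing entry as the essential case. They also report that the linking constraints make the master heavier as the overlap grows.

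The conjecture fails for an elementary parity reason (Example 1). Our subject is the cost of repairing it. On an overlap of size $r$, the formulation of [2] has $r(r+1)/2$ linking constraints. Equating the whole marginal distributions takes $2^r-1$ constraints and is exact, by the classical gluing argument [23]. In between, one could add facets of the BQP, higher moments, or constraints on the column weights with no algebraic structure at all.

We give a lower bound that covers all these choices, provided that they do not depend on the objective. For two blocks we show that its exponent is optimal up to a constant factor, except in one window of the parameters (Theorem 1).

Higher moments on overlaps are the basis of the sparse Moment-SOS hierarchy [15]. Its convergence can be proved by approximating the value function of a block by a polynomial in the shared variables [12]. Korda, Magron and Ríos-Zertuche [13] obtain convergence rates in this way. Nie et al. [17] characterize tightness, and prove it for finite local feasible sets under the running intersection property. These works consider polynomial linking constraints.

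Closest to our question is the work of Angulo and Dey [1], who link the blocks of sparse integer programs by nonlinear functions of the shared variables. They prove an exponential lower bound for one family of such constraints, the indicators of single points. We know of no earlier bound for arbitrary linking constraints, and of no earlier determination of the trade-off with accuracy. Lower bounds on extended formulations, such as [5], do not answer the question, since each block may already have exponentially many columns.

Our lower bound uses distributions with equal low moments [3]. Their construction follows the explicit dual polynomials of [6] for Paturi's degree bound [19]. We combine them by sparse parity equations, as in [11, 20], and pass to arbitrary constraints by Sherstov's pattern matrix method [21].

Our upper bound uses smoothing by a band-limited density, as in [9], together with a variant of Lewis weights [16], Krivine's rounding [14] and the $M^*$ bound [22]. The exponent $\sqrt{rp/\varepsilon}$ was suggested by quantum mean estimation [8], although no quantum result is used.

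## 2 Linking constraints for two overlapping blocks

We change affinely to variables with values $\pm1$. The blocks are $(x,y)$ and $(x,z)$, with

$$x\in\{\pm1\}^r,\qquad y\in\{\pm1\}^s,\qquad z\in\{\pm1\}^t,\qquad s,t\ge1.$$

We call $y$ and $z$ the *private* variables and put $p=\min\{s,t\}$. We write $\chi_S(x)=\prod_{i\in S}x_i$, and $\mathcal Q$ for the space of polynomials in $x$ of degree at most two. The symbol $\log$ denotes the binary logarithm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

An *objective* is a function $f=f_1(x,y)+f_2(x,z)$ with $f_1,f_2$ of degree at most two. Let $v^*(f)$ be its minimum, which is also its BQP bound, and let $\bar f$ be its average over the cube. The *value functions* are

$$F_1(x)=\min_yf_1(x,y),\qquad F_2(x)=\min_zf_2(x,z).$$

The column weights of the two blocks are probability distributions $\mu$ and $\nu$, so the block relaxation of [2] reads

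$$\min\ \mathbb E_\mu f_1+\mathbb E_\nu f_2\qquad\text{s.t.}\qquad \mathbb E_\mu h=\mathbb E_\nu h\quad\forall h\in\mathcal Q.\tag{1}$$

**Definition 1** A *valid constraint* has the form $\mathbb E_\mu\varphi_1+\mathbb E_\nu\varphi_2\ge0$, where $\varphi_1,\varphi_2$ are arbitrary real functions such that $\varphi_1(x,y)+\varphi_2(x,z)\ge0$ at all binary points. Valid equations are defined in the same way and count as one constraint.

This covers every linear constraint on the master variables that cuts off no binary point.

**Definition 2** Let $v_R(f)$ be the value of (1) after adding a set $R$ of valid constraints. We call $R$ *$\varepsilon$-exact* if

$$v^*(f)-v_R(f)\le\varepsilon\,\bigl(\bar f-v^*(f)\bigr)\qquad\text{for every objective }f.\tag{2}$$

We denote by $m(\varepsilon)$ the least size of an $\varepsilon$-exact set. We denote by $d(\varepsilon)$ the least $d\ge2$ for which equating all moments of $x$ up to degree $d$ is $\varepsilon$-exact.

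*Remark 1* The normalization in (2) is the usual one for quadratic forms on the cube [7]. By separation, (2) says that every partial matrix feasible for the master lies in the projected BQP, dilated by $1+\varepsilon$ about its barycentre. The notion is therefore also meaningful in the presence of side constraints.

Two restrictions of the model are necessary. If $R$ could depend on $f$, the single equation $\mathbb E_\mu F_1=\mathbb E_\nu F_1$ would suffice. If new variables were allowed, one could simply add the one-block formulation.

**Theorem 1** *There are absolute constants $c,C,\varepsilon_0,r_0>0$ with the following property. Let $r\ge r_0$, $s,t\ge1$ and $0\le\varepsilon\le\varepsilon_0$. Put*

$$q=\min\Bigl\{r,\sqrt{rp/\varepsilon}\Bigr\},\qquad\kappa=\min\{p,\log r\},$$

*with $q=r$ if $\varepsilon=0$. Then both $\log m(\varepsilon)$ and $d(\varepsilon)$ lie between $cq$ and $C\kappa q$. Both are at most $Cq$ if $\varepsilon\le p/r$ or $\varepsilon\ge\kappa^3p/r$.*

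**Corollary 1** *If only one entry is missing, that is $s=t=1$, then*

$$m(\varepsilon)=2^{\Theta(\min\{r,\sqrt{r/\varepsilon}\})}\qquad\text{for }r\ge r_0,\ 0\le\varepsilon\le\varepsilon_0.$$

*In particular, polynomially many constraints cannot make the relaxation $\varepsilon_0$-exact for all $r$.*

We prove Theorem 1 in Sections 3 and 4, after reducing it to a question about subspaces. A *linking space* is a linear space $L\supseteq\mathcal Q$ of functions on $\{\pm1\}^r$. Let $v_L(f)$ be the value of (1) with $L$ in place of $\mathcal Q$. We call $L$ $\varepsilon$-exact if (2) holds for $v_L$.

**Lemma 1** *The number $m(\varepsilon)+\dim\mathcal Q$ is the least dimension of an $\varepsilon$-exact linking space. Moreover, $v_L(f)\ge\gamma$ if and only if some $h\in L$ satisfies*

$$\gamma-F_2\le h\le F_1\qquad\text{on }\{\pm1\}^r.\tag{3}$$

*Proof* A space $L$ is imposed by adding $\dim L-\dim\mathcal Q$ valid equations. Conversely, given a valid inequality, put $h(x)=\min_y\varphi_1(x,y)$. Then $\varphi_1\ge h$ and $\varphi_2\ge-h$, so the inequality follows from $\mathbb E_\mu h=\mathbb E_\nu h$. For a valid equation we have $\varphi_1=h=-\varphi_2$. This proves the first claim.

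Linear programming duality gives

$$v_L(f)=\max_{h\in L}\Bigl[\min_x(F_1-h)+\min_x(F_2+h)\Bigr].$$

Since $L$ contains the constants, we may require the first minimum to be zero. This yields (3). □

*Example 1* Let $r=3$, $s=t=1$, $T=x_1+x_2+x_3$ and

$$f=(T-1-2y)^2+(T+1-2z)^2.\tag{4}$$

The first square can vanish exactly when $T\in\{-1,3\}$, that is when $x_1x_2x_3=1$. The second can vanish exactly when $x_1x_2x_3=-1$. The uniform distributions on these two sets have the same moments up to degree two. Hence (1) has value $0$, whereas $v^*(f)=4$. The sparsity graph, $K_5$ minus an edge, is chordal.

For $\varepsilon=0$, a few private variables already rule out any saving at all.

**Proposition 1** *If $r\ge3$ and $\max\{s,t\}\ge\lceil\log r\rceil-1$, then $m(0)=2^r-1-r(r+1)/2$.*

*Proof* The space of all functions is $0$-exact, by (3) with $h=F_1$. For the converse, assume $t\ge s$ and use $0/1$ variables. Take a set $S$ of size $k\ge3$, and put

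$$\ell=\lceil\log k\rceil,\qquad Z=2^\ell-k+\sum_{i\in S}x_i-\sum_{j=1}^{\ell-1}2^jz_j.$$

We use the quadratizations of [10] and [4]:

$$f_1=y_1\Bigl(k-1-\sum_{i\in S}x_i\Bigr),\qquad f_2=\tfrac12Z(Z-1).$$

If some $x_i$ with $i\in S$ is zero, we can choose $z$ so that $Z\in\{0,1\}$. Otherwise the least value of $Z$ is $2$. Thus $F_2=\prod_{i\in S}x_i=-F_1$ and $v^*(f)=0$. By (3), a $0$-exact space contains this monomial, and hence it contains all functions. □

## 3 Lower bound — role of indistinguishable distributions

### 3.1 One missing entry

We first extend Example 1 from two moments to linearly many, at the price of a small error. Put $\Omega_0=\{-1,3\}$ and $\Omega_1=\{-3,1\}$.

**Lemma 2** *Let $K\ge5$ be odd and let $N$ be an odd multiple of $K$. There are distributions $\rho_0,\rho_1$ on $\{\pm1\}^N$ with equal moments up to degree $N/K$, such that the coordinate sum $T$ satisfies*

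$$\mathbb E_{\rho_i}\operatorname{dist}(T,\Omega_i)^2\le30/K,\qquad i=0,1.$$

*Proof* Write $N=(2n-1)K$ and define

$$P(T)=\prod_{j=1}^n\Bigl(1-\frac{T^2}{(2j-1)^2K^2}\Bigr),\qquad\omega(T)=(T^2-1)(T^2-9)P(T).$$

The $2n+4$ roots of $\omega$ are distinct odd integers in $[-N,N]$. Give each root $\tau$ the weight $\sigma(\tau)=1/\omega'(\tau)$. By Lagrange interpolation, $\sum_\tau\sigma(\tau)g(\tau)=0$ for every polynomial $g$ of degree at most $2n+2$.

Since $\omega$ is even, $\sigma$ is odd. Since $P(1),P(3)\in(0,1]$, we have $\sigma(3)\ge1/48$ and $\sigma(-1)\ge1/16$. So the positive part of $\sigma$ has mass at least $1/12$, and the negative part is its mirror image.

The roots of $P$ form a progression of length $2n$ and step $2K$. At the root with index $i\in\{0,\dots,2n-1\}$,

$$|P'|=\frac{2^{2n-1}\,i!\,(2n-1-i)!}{K\,((2n-1)!!)^2}\ge\frac{2^{2n-1}\,n!\,(n-1)!}{K\,((2n-1)!!)^2}=\frac2K\prod_{j=2}^n\Bigl(1-\frac1{(2j-1)^2}\Bigr)\ge\frac1K.$$

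At these roots $|\tau|\ge5$. Hence $|\sigma(\tau)|\le2K/\tau^4$ and $\operatorname{dist}(\tau,\Omega_0)^2\le\tau^2$.

The positive part of $\sigma$ charges $\Omega_0$ and one root from each pair $\pm(2j-1)K$. After normalizing it to a probability distribution, the mean squared distance to $\Omega_0$ is at most

$$12\sum_{j\ge1}\frac{2}{K(2j-1)^2}=\frac{3\pi^2}K\le\frac{30}K.$$

To obtain $\rho_0$, draw $\tau$ from this distribution and then draw a uniform point with coordinate sum $\tau$. Define $\rho_1$ likewise from the negative part. The conditional mean of a monomial of degree $i$, given the coordinate sum, is a polynomial of degree at most $i$ in that sum. Hence the moments agree up to degree $2n+2>N/K$. □

### 3.2 Several private variables

We combine $k$ copies of this construction so that their degrees add up. From now on we fix $\alpha=10^{-5}$ and an odd integer $K\ge120/\alpha$. The next lemma is a standard fact on sparse parity checks [11].

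**Lemma 3** *For every $k\ge1$ and $\ell=\lfloor k/2\rfloor$, there are $A\in\mathbb F_2^{k\times\ell}$ and $b\in\mathbb F_2^k$ such that:*

1. *every row of $A$ has at most four ones;*
2. *every nonempty set of rows with sum zero has more than $\alpha k$ elements;*
3. *every vector $Au+b$ has more than $\alpha k$ ones.*

*Proof* For $k=1$, take the empty row and $b=1$. For $k\ge2$ we have $\ell\ge k/3$. Let each row be the sum of four independent random unit vectors.

If $i$ given rows sum to zero, at least $2i$ of their $4i$ draws repeat an earlier one. This has probability at most $2^{4i}(4i/\ell)^{2i}$. The probability that property 2 fails is therefore at most

$$\sum_{1\le i\le\alpha k}\Bigl(\frac{ek}i\Bigr)^i\Bigl(\frac{2304\,i^2}{k^2}\Bigr)^i\le\sum_{i\ge1}(2304\,e\alpha)^i<1.$$

Finally, at most $2^{k/2}(e/\alpha)^{\alpha k}<2^k$ vectors are within distance $\alpha k$ of the column space of $A$. Take any other vector as $b$. □

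**Proposition 2** *Let $k,\Delta\ge1$ be integers and let $N$ be an odd multiple of $K$. There is an objective with $kN\Delta$ shared variables and at most $6k$ private variables per block (one if $k=1$), and there are distributions $\mu_1,\mu_2$ of the shared variables, such that:*

- (a) *$0\le F_1,F_2\le k(N+20)^2$, $\ v^*(f)\ge2\alpha k$ and $\bar f\le k(2N/\Delta+800)$;*
- (b) *$\mathbb E_{\mu_1}F_1+\mathbb E_{\mu_2}F_2\le\alpha k/2$;*
- (c) *$\mu_1$ and $\mu_2$ have equal moments up to degree $D=\alpha kN/K$.*

*Proof* Split the shared variables into $k$ groups of size $N\Delta$. Let $T_j$ be the sum of group $j$ divided by $\Delta$. Take $A,b$ from Lemma 3.

We describe the private variables as $0/1$ variables. The first block has a vector $u\in\{0,1\}^\ell$. For each $j$ it also has one more bit than row $j$ of $A$ has ones, and $v_j$ denotes the sum of these bits. The second block has analogous variables $u',v'_j$. Computing over the integers, put

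$$w_j=3+2(Au)_j-4v_j,\qquad w'_j=3-2b_j+2(Au')_j-4v'_j,$$

$$f_1=\sum_j(T_j-w_j)^2,\qquad f_2=\sum_j(T_j-w'_j)^2.$$

For given $u$, a suitable $v_j$ makes $w_j$ equal to either element of $\Omega_{(Au)_j\bmod2}$. Likewise, $w'_j$ can be made equal to either element of $\Omega_{(Au'+b)_j\bmod2}$.

*Claim (a).* We have $|T_j|\le N$ and $|w_j|,|w'_j|\le20$. Under the uniform distribution, $T_j$ has mean zero and variance $N/\Delta$. This gives the bounds on $F_1$, $F_2$ and $\bar f$.

Whenever $(A(u+u')+b)_j$ is odd, $w_j-w'_j\equiv2\pmod4$. This happens for more than $\alpha k$ indices, so $f\ge\frac12\sum_j(w_j-w'_j)^2\ge2\alpha k$.

*Claim (b).* To define $\mu_2$, draw $u$ uniformly. Then, independently for each $j$, draw $N$ signs from $\rho_{(Au+b)_j\bmod2}$. Fill group $j$ by repeating each sign $\Delta$ times, so that $T_j$ is the sum of the $N$ signs. Define $\mu_1$ in the same way with $b$ replaced by $0$.

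Give the private variables the sampled value of $u$ and the best values of $v_j$ or $v'_j$. By Lemma 2, each of the two expectations is at most $30k/K\le\alpha k/4$.

*Claim (c).* Repeating signs cannot increase the degree of a monomial. So consider a monomial $\prod_j\chi_j$ of degree at most $D$ in the original signs, with $\chi_j$ belonging to group $j$. Write $\mathbb E_{\rho_i}\chi_j=a_j+(-1)^ie_j$. Then $e_j=0$ unless $\deg\chi_j>N/K$. The expectation of the monomial under $\mu_2$ is

$$\sum_{I\subseteq\{1,\dots,k\}}\ \prod_{j\notin I}a_j\ \prod_{j\in I}(-1)^{b_j}e_j\ \cdot\ \mathbb E_u(-1)^{\sum_{j\in I}(Au)_j}.$$

A nonzero term with $I\ne\emptyset$ requires the rows in $I$ to sum to zero. Then $|I|>\alpha k$, and the degree exceeds $D$. Thus only $I=\emptyset$ contributes, and that term does not depend on $b$. □

### 3.3 From moments to arbitrary constraints

**Proposition 3** *Let $\varepsilon_0=\alpha/(16K^2)$. If $r$ exceeds an absolute constant and $0\le\varepsilon\le\varepsilon_0$, then every $\varepsilon$-exact linking space $L$ has dimension at least $2^{cq}$ and contains a polynomial of degree greater than $cq$.*

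*Proof* **Choice of the parameters.** Assume $r\ge4K$ and put

$$k=\max\Bigl\{1,\Bigl\lfloor\min\Bigl\{\frac p6,\frac r{4K}\Bigr\}\Bigr\rfloor\Bigr\},\qquad M=\frac r{2k},\qquad\Delta=\max\Bigl\{1,\Bigl\lceil\sqrt{4\varepsilon M/\alpha}\,\Bigr\rceil\Bigr\}.$$

Then $M\ge2K$ and

$$M/\Delta\ge\min\Bigl\{M,\tfrac14\sqrt{\alpha M/\varepsilon}\Bigr\}\ge K.$$

Let $N$ be the largest odd multiple of $K$ not exceeding $M/\Delta$, so that $N\ge M/(3\Delta)$. Since $k\ge\min\{p,r\}/(8K)$, we get $kN\ge cq$, and hence $D\ge cq$.

The objective of Proposition 2 uses at most $p$ private variables per block and $n=kN\Delta\le r/2$ shared variables. Furthermore $\Delta/N\ge\Delta^2/M\ge4\varepsilon/\alpha$. Together with (a) and $800\varepsilon\le\alpha/2$, this gives $\varepsilon\bar f\le\alpha k$.

**A family of objectives.** Choose positions $\pi(i)\in\{2i-1,2i\}$ and signs $\eta_i\in\{\pm1\}$ for $i\le n$. Substitute $\eta_ix_{\pi(i)}$ for the $i$-th shared variable. For every such choice, $\varepsilon$-exactness gives $v_L(f)\ge2\alpha k-\varepsilon\bar f\ge\alpha k$. By Lemma 1, there is an $h\in L$ with

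$$\alpha k-F_2\le h\le F_1,\qquad\text{and hence}\qquad|h|\le k(N+20)^2.$$

Transport $\mu_1,\mu_2$ by the same substitution, and let the unused coordinates of $x$ be uniform. The difference of the two densities with respect to the uniform distribution is

$$\Psi(x)=\sum_{S\subseteq\{1,\dots,n\}}\psi_S\,\chi_S(\eta)\,\chi_{\pi(S)}(x),$$

where $\psi_S=\mathbb E_{\mu_2}\chi_S-\mathbb E_{\mu_1}\chi_S$ is computed before the substitution. We have $|\psi_S|\le2$, and (c) gives $\psi_S=0$ for $|S|\le D$. With the inner product $\langle g,h\rangle=\mathbb E_x\,gh$, property (b) gives

$$\langle\Psi,h\rangle\ge\alpha k/2.\tag{5}$$

In particular, $h$ has degree greater than $D$.

**Averaging.** Let $\Pi$ be the orthogonal projector onto $L$, and choose $\eta,\pi$ uniformly at random. Averaging over $\eta$ removes all cross terms from $\|\Pi\Psi\|^2$. A set $U\subseteq\{1,\dots,r\}$ can equal $\pi(S)$ for at most one $S$, and then it does so with probability $2^{-|S|}$. Therefore

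$$\mathbb E\|\Pi\Psi\|^2=\sum_S\psi_S^2\ \mathbb E_\pi\|\Pi\chi_{\pi(S)}\|^2\le4\cdot2^{-D}\sum_U\|\Pi\chi_U\|^2=4\cdot2^{-D}\dim L.$$

Fix a choice that does not exceed this average. Since $\langle\Psi,h\rangle=\langle\Pi\Psi,h\rangle$, inequality (5) and Cauchy–Schwarz yield

$$\dim L\ge\frac{\alpha^2\,2^D}{16(N+20)^4}.$$

As $N\le r$ and $D\ge cq\ge c\sqrt r$, the claim follows for large $r$. □

Since $\dim\mathcal Q=O(r^2)$ and $q\ge\sqrt r$, Lemma 1 and Proposition 3 prove the lower bounds of Theorem 1.

## 4 Upper bound — smoothing and random constraints

By symmetry we assume $s=p$. Adding a constant to $f$, or moving an element of $\mathcal Q$ between $f_1$ and $f_2$, does not affect (2). We may therefore assume

$$\bar f=0,\qquad f_1(x,y)=g(y)+y^\top Bx,$$

where $g$ has no constant term. Put $V=-v^*(f)\ge0$.

We regard $f$ as a multilinear polynomial in real variables. Let $x^\top Qx$ be its part of degree two in $x$, with $Q$ symmetric and zero on the diagonal. The function $F_1$, still a minimum over binary $y$, is now defined and concave on all of $\mathbb R^r$.

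### 4.1 Smoothing the value function

**Lemma 4** *The following hold.*

- (a) *Every coefficient of $f$ has absolute value at most $V$.*
- (b) *If $\lambda\ge1$, then $f\ge-\lambda^2V$ on $[-\lambda,\lambda]^{r+s+t}$.*
- (c) *If $0\preceq P\preceq I$, then $\langle Q,P\rangle\le2V$.*

*Proof* (a) The function $f+V$ is nonnegative on the cube and has mean $V$. So its correlation with any monomial is at most $V$ in absolute value.

(b) By multilinearity, $f\ge-V$ on $[-1,1]^{r+s+t}$. Since $f$ has degree at most two and no constant term,

$$f(\lambda\omega)=\tfrac12(\lambda^2+\lambda)f(\omega)+\tfrac12(\lambda^2-\lambda)f(-\omega).$$

(c) We use Krivine's device [14]. Let $a=\operatorname{arsinh}1$. Hadamard powers of $P$ are principal submatrices of its tensor powers, so they have norm at most one. Hence the matrix $(\sin aP_{ij})$ has norm at most $\sinh a=1$.

It follows that the matrix with unit diagonal and off-diagonal entries $-\sin aP_{ij}$ is positive semidefinite. The signs $x$ of a centred Gaussian vector with this covariance satisfy $\mathbb Ex_i=0$ and $\mathbb Ex_ix_j=-2aP_{ij}/\pi$ for $i\ne j$. With independent uniform $y,z$ we obtain

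$$-V\le\mathbb Ef=-(2a/\pi)\langle Q,P\rangle.$$

It remains to note that $\pi/(2a)<2$. □

We shall perturb $x$ by a noise that is small in every coordinate. The next lemma, a capped form of Lewis weights [16], supplies the scaling.

**Lemma 5** *Let $E\subseteq\mathbb R^r$ be a subspace of dimension $p'\ge1$, and let $\tau>0$. There are a matrix $\Lambda\in\mathbb R^{r\times p'}$ with column space $E$ and rows $\lambda_i$, and a matrix $W=\operatorname{Diag}(w)$ with $w\in(0,1]^r$, such that*

$$\Lambda^\top W\Lambda=I,\qquad w_i^2\|\lambda_i\|^2\le\tau\quad\forall i,$$

*and the set $H=\{i:w_i<1\}$ has at most $p'/\tau$ elements.*

*Proof* Let the columns of $\Lambda_0$ be a basis of $E$. Minimize

$$\ln\det(\Lambda_0^\top W\Lambda_0)+\tau\sum_i1/w_i$$

over $w\in(0,1]^r$. A minimizer exists, because the function tends to infinity as $\min_iw_i\to0$. Put $\Lambda=\Lambda_0(\Lambda_0^\top W\Lambda_0)^{-1/2}$.

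The $i$-th partial derivative at the minimizer is $\|\lambda_i\|^2-\tau/w_i^2$. It is nonpositive, and it vanishes for $i\in H$. Finally,

$$p'=\sum_iw_i\|\lambda_i\|^2\ge\sum_{i\in H}\tau/w_i\ge\tau|H|.\qquad\square$$

Now let $r\ge2$ and $p/r\le\delta\le1$. Define

$$\theta=\frac p{r\delta},\qquad\beta=\theta^{-1/2},\qquad J=\sqrt{rp/\delta}\,\Bigl(1+\kappa\sqrt\theta\,\ln\frac1\theta\Bigr).$$

Note that $\beta\ge1$, that $r/\beta=\beta p/\delta=\sqrt{rp/\delta}$, and that $J\ge\sqrt r$. Let $\Phi(x)$ be the vector indexed by pairs of subsets of $\{1,\dots,r\}$ with entries

$$\Phi(x)_{S,S'}=\beta^{-(|S|+|S'|)/2}\chi_S(x)\chi_{S'}(x).$$

The map $\Phi$ does not depend on $f$, and $\|\Phi(x)\|=(1+1/\beta)^r\le e^J$.

**Proposition 4** *There are a vector $a$ with $\|a\|\le\delta Ve^{10J}$ and a number $a_0$ such that*

$$-(1+C\delta)V-F_2(x)\le a_0+\langle a,\Phi(x)\rangle\le F_1(x)\qquad\forall x\in\{\pm1\}^r.$$

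*Proof* If $B=0$, then $F_1$ is constant, and we take $a=0$ and $a_0=F_1$. Otherwise $V>0$ by Lemma 4(a). Apply Lemma 5 to the row space of $B$, of dimension $p'\le p$, with $\tau=\delta/\kappa$. Then $F_1(x)=G(\Lambda^\top x)$ for a function $G$ on $\mathbb R^{p'}$.

**Step 1: the noise.** The density $\frac3{2\pi}(\sin\xi/\xi)^4$ has mean zero and variance $3/4$. Let the coordinates of $X\in\mathbb R^{p'}$ be independent variables with this density, each multiplied by $\sqrt\delta$.

The density of $X$ is $\phi^2$, where $\phi$ is a constant times a product of squared sinc functions. Thus $\|\phi\|_2=1$, and the Fourier transform $\hat\phi$ is supported in $[-2/\sqrt\delta,2/\sqrt\delta]^{p'}$.

For $\omega$ uniform on the unit sphere of $\mathbb R^{p'}$, the standard estimate for the maximum of $r$ linear forms gives

$$\mathbb E\max_i\langle w_i\lambda_i,\omega\rangle^2\le C\tau\min\{1,(\log r)/p'\}.$$

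Since $\mathbb E\|X\|^2\le\delta p'$, averaging over orthogonal matrices $O$ shows that some $O$ satisfies

$$\mathbb E\|W\Lambda OX\|_\infty^2\le C\delta\tau\kappa=C\delta^2.$$

We replace $\Lambda$ by $\Lambda O$, and $G$ accordingly, which preserves the conclusions of Lemma 5. The vector $u=W\Lambda X$ then satisfies

$$\Lambda^\top u=X,\qquad\mathbb Eu=0,\qquad\mathbb E(1+\|u\|_\infty)^2\le1+C\delta,\qquad\mathbb Euu^\top=\tfrac34\delta P,$$

where $P=W\Lambda\Lambda^\top W$. As $W^{1/2}\Lambda\Lambda^\top W^{1/2}$ is an orthogonal projector, $0\preceq P\preceq I$.

**Step 2: the smoothed function.** Put

$$h_0(x)=\mathbb EF_1(x+u)=\int G(\xi)\,\phi(\xi-\Lambda^\top x)^2\,d\xi.$$

By concavity, $h_0\le F_1$. For binary $x$ and $z$, Lemma 4(b) gives

$$F_1(x+u)+f_2(x+u,z)\ge-(1+\|u\|_\infty)^2V.$$

By Lemma 4(c),

$$\mathbb Ef_2(x+u,z)=f_2(x,z)+\tfrac34\delta\langle Q,P\rangle\le f_2(x,z)+2\delta V.$$

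Taking expectations and choosing the best $z$, we obtain

$$-(1+C\delta)V-F_2\le h_0\le F_1\qquad\text{on }\{\pm1\}^r.\tag{6}$$

**Step 3: truncation.** Lemma 4(a) and $p\le r$ give $|F_1(x+u)|\le2r^2V(1+\|u\|_\infty)$. Let $\tilde G$ be $G$ truncated to the interval $[-\Gamma,\Gamma]$, where $\Gamma=r^4V/\delta$. Define $h_1$ like $h_0$, with $\tilde G$ in place of $G$. On the cube,

$$|h_1(x)-h_0(x)|\le\mathbb EF_1(x+u)^2/\Gamma\le C\delta V.\tag{7}$$

**Step 4: expansion.** For binary $x$, write $\phi(\xi-\Lambda^\top x)=\sum_S\phi_S(\xi)\chi_S(x)$. With $v=\Lambda\zeta$, the Fourier transform of the left side at $\zeta$ is

$$\hat\phi(\zeta)\prod_j(\cos v_j-\mathrm i\,x_j\sin v_j).$$

On the support of $\hat\phi$ we have

$$\sum_{j\notin H}v_j^2\le\sum_jw_jv_j^2=\|\zeta\|^2\le4p/\delta.$$

Plancherel's identity and $|H|\le\kappa p/\delta$ therefore give

$$\sum_S\beta^{|S|}\|\phi_S\|_2^2=\int|\hat\phi(\zeta)|^2\prod_j(\cos^2v_j+\beta\sin^2v_j)\,d\zeta\le\beta^{|H|}e^{4\beta p/\delta}\le e^{4J}.$$

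Now $h_1=\langle a,\Phi\rangle$, where

$$a_{S,S'}=\beta^{(|S|+|S'|)/2}\int\tilde G\,\phi_S\,\phi_{S'}.$$

The last integral is at most $\Gamma\|\phi_S\|_2\|\phi_{S'}\|_2$ in absolute value, so $\|a\|\le\Gamma e^{4J}$. Since $1/\delta\le r$ and $\ln r\le\sqrt r\le J$, we also have $\Gamma\le\delta Vr^6\le\delta Ve^{6J}$.

By (6) and (7), the claim holds with $a_0=-C\delta V$, where $C$ is the constant in (7). □

### 4.2 Choosing the constraints

We use the $M^*$ bound in the following form [22, Theorem 9.4.2]. If $\mathcal K$ is a bounded symmetric set in a Euclidean space and $\gamma_1,\dots,\gamma_m$ are independent standard Gaussian vectors, then

$$\mathbb E\sup\{\|v\|:\ v\in\mathcal K,\ v\perp\gamma_1,\dots,\gamma_m\}\le\frac C{\sqrt m}\ \mathbb E\sup_{v\in\mathcal K}\langle\gamma_1,v\rangle.\tag{8}$$

**Proposition 5** *There is an absolute constant $C_1\ge1$ such that, for $r\ge2$ and $p/r\le\delta\le1$,*

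$$m(C_1\delta)\le e^{CJ}\qquad\text{and}\qquad d(C_1\delta)\le CJ.$$

*Proof* By Lemma 1 and Proposition 4, it suffices to find a linking space $L$ that approximates every function $\langle a,\Phi\rangle$ within $e^{-10J}\|a\|$ in the maximum norm. Indeed, the approximant, shifted by $a_0-\delta V$, then satisfies (3) with $\gamma=-(1+C_1\delta)V$.

For the first bound, let $\mathcal K=\operatorname{conv}\{\pm\Phi(x):x\in\{\pm1\}^r\}$. This polytope has at most $2^{r+1}$ vertices, so the right side of (8) is at most $C\sqrt{r/m}\,e^J$. For some $m\le e^{CJ}$ we can thus fix $\gamma_1,\dots,\gamma_m$ so that the supremum on the left is at most $e^{-10J}$. Put

$$L=\mathcal Q+\operatorname{span}\{\langle\gamma_j,\Phi\rangle:\ j\le m\}.$$

By duality, the distance from $\langle a,\Phi\rangle$ to $L$ is the maximum of $\langle a,\sum_x\sigma(x)\Phi(x)\rangle$ over all $\sigma$ that annihilate $L$ and satisfy $\sum_x|\sigma(x)|\le1$. For such $\sigma$, the vector $\sum_x\sigma(x)\Phi(x)$ lies in $\mathcal K$ and is orthogonal to every $\gamma_j$. The distance is therefore at most $e^{-10J}\|a\|$.

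For the second bound, delete the coordinates of $\Phi$ with $|S|+|S'|>d$. What remains of $\langle a,\Phi\rangle$ has degree at most $d$. The deleted part of $\Phi(x)$ has squared norm at most

$$2^{-d}(1+2/\beta)^{2r}\le2^{-d}e^{4J}.$$

Hence $d=\lceil35J\rceil$ suffices. □

*Proof of the upper bounds in Theorem 1* We always have $\log m(\varepsilon)\le r$ and $d(\varepsilon)\le r$. If $\varepsilon<C_1p/r$, then $r\le\sqrt{C_1}\,q$ and we are done.

Otherwise, apply Proposition 5 with $\delta=\varepsilon/C_1$, for which $\sqrt{rp/\delta}=\sqrt{C_1}\,q$. Since $\sqrt\theta\ln(1/\theta)\le1$, we get $J\le C\kappa q$. If also $\varepsilon\ge\kappa^3p/r$, then $\kappa\le(C_1/\theta)^{1/3}$. In that case

$$\kappa\sqrt\theta\ln(1/\theta)\le C_1^{1/3}\theta^{1/6}\ln(1/\theta)\le C,$$

and so $J\le Cq$. □

## 5 Comparison to moment matching

Equating higher moments is the most natural way to strengthen (1). It turns out to need more constraints than necessary.

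**Corollary 2** *Fix $p$ and $\varepsilon\in(0,\varepsilon_0]$, and let $r\to\infty$. Then $m(\varepsilon)=2^{\Theta(\sqrt r)}$. Matching all moments up to the least sufficient degree takes $2^{\Theta(\sqrt r\log r)}$ constraints.*

*Proof* Theorem 1 gives the first claim, and also $d=d(\varepsilon)=\Theta(\sqrt r)$. The number of monomials of degree at most $d$ lies between $(r/d)^d$ and $(er/d)^d$. □

The construction of Section 3.1 also separates the sparse Moment-SOS hierarchy from the dense one.

**Corollary 3** *Let $K\ge5$ be any odd integer, let $N$ be an odd multiple of $K$, and let $r=2N$. Consider the objective (4) with $T=\frac12\sum_ix_i$. Its minimum is $2$, and the dense relaxation of order two is exact. The sparse relaxation on the two blocks has value at most $60/K$ at every order up to $r/(4K)$.*

*Proof* Put $w=1+2y$ and $w'=-1+2z$. Then

$$f-2=\tfrac12(2T-w-w')^2+\tfrac12\bigl((w-w')^2-4\bigr).$$

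The last term is a nonnegative function of two binary variables. On the cube it is therefore the square of a polynomial of degree at most two. The value $2$ is attained at $T=0$, $y=-1$, $z=1$.

For the sparse bound, use $\rho_0$ and $\rho_1$ from Lemma 2 with each sign repeated twice, and choose $y$ and $z$ optimally. The resulting block distributions have value at most $60/K$. They agree on the overlap up to degree $r/(2K)$, so their moments are feasible at every order up to $r/(4K)$. □

## 6 Conclusions

We have bounded the number of objective-independent linear constraints needed to repair the BQP block relaxation on two blocks. For large overlaps and small errors, its logarithm is at least of order $\min\{r,\sqrt{rp/\varepsilon}\}$. This order is attained for every fixed $p$, and for all $p$ outside the window $\varepsilon r/\log^3r<p<\varepsilon r$. Thus no polynomial family of cuts restores the equivalence conjectured in [2], even approximately and even with a single missing entry.

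The results are asymptotic, and we have not optimized the constants. The upper bound counts constraints only: the added constraints are not quadratic, so they make the pricing problems harder. We leave open the remaining factor, at most $O(\log r)$, inside the window, as well as matching upper bounds for more than two blocks.

## References

1. Angulo, G., Dey, S.S.: Decomposition of sparse integer programs via nonlinear edge encodings and column-and-row generation. arXiv:2609.05665 (2026)
2. Bettiol, E., Bomze, I., Létocart, L., Rinaldi, F., Traversi, E.: Mining for diamonds — matrix generation algorithms for binary quadratically constrained quadratic problems. Computers & Operations Research **142**, 105735 (2022)
3. Bogdanov, A., Ishai, Y., Viola, E., Williamson, C.: Bounded indistinguishability and the complexity of recovering secrets. In: Proceedings of CRYPTO (2016)
4. Boros, E., Crama, Y., Rodríguez-Heck, E.: Compact quadratizations for pseudo-Boolean functions. Journal of Combinatorial Optimization **39**, 687–707 (2020)
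5. Braun, G., Fiorini, S., Pokutta, S., Steurer, D.: Approximation limits of linear programs (beyond hierarchies). Mathematics of Operations Research **40**, 756–772 (2015)
6. Bun, M., Thaler, J.: Dual lower bounds for approximate degree and Markov–Bernstein inequalities. Information and Computation **243**, 2–25 (2015)
7. Charikar, M., Wirth, A.: Maximizing quadratic programs: extending Grothendieck's inequality. In: Proceedings of FOCS, pp. 54–60 (2004)
8. Cornelissen, A., Hamoudi, Y., Jerbi, S.: Near-optimal quantum algorithms for multivariate mean estimation. In: Proceedings of STOC (2022)
9. Diakonikolas, I., Kane, D.M., Nelson, J.: Bounded independence fools degree-2 threshold functions. In: Proceedings of FOCS (2010)
10. Freedman, D., Drineas, P.: Energy minimization via graph cuts: settling what is possible. In: Proceedings of CVPR (2005)
11. Gallager, R.G.: Low-Density Parity-Check Codes. MIT Press (1963)
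12. Grimm, D., Netzer, T., Schweighofer, M.: A note on the representation of positive polynomials with structured sparsity. Archiv der Mathematik **89**, 399–403 (2007)
13. Korda, M., Magron, V., Ríos-Zertuche, R.: Convergence rates for sums-of-squares hierarchies with correlative sparsity. arXiv:2303.14824 (2023)
14. Krivine, J.-L.: Constantes de Grothendieck et fonctions de type positif sur les sphères. Advances in Mathematics **31**, 16–30 (1979)
15. Lasserre, J.B.: Convergent SDP-relaxations in polynomial optimization with sparsity. SIAM Journal on Optimization **17**, 822–843 (2006)
16. Lewis, D.R.: Finite dimensional subspaces of $L_p$. Studia Mathematica **63**, 207–212 (1978)
17. Nie, J., Qu, Z., Tang, X., Zhang, L.: A characterization for tightness of the sparse Moment-SOS hierarchy. arXiv:2406.06882 (2024)
18. Padberg, M.: The Boolean Quadric Polytope: some characteristics, facets and relatives. Mathematical Programming **45**, 139–172 (1989)
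19. Paturi, R.: On the degree of polynomials that approximate symmetric Boolean functions. In: Proceedings of STOC (1992)
20. Schoenebeck, G.: Linear level Lasserre lower bounds for certain $k$-CSPs. In: Proceedings of FOCS (2008)
21. Sherstov, A.A.: The pattern matrix method. SIAM Journal on Computing **40**, 1969–2000 (2011)
22. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
23. Vorob'ev, N.N.: Consistent families of measures and their extensions. Theory of Probability and its Applications **7**, 147–163 (1962)
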